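# Set Size Determines How Many Domains Are Needed For Robust Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Domain Generalization (DG) typically require a number of training domains that grows with the capacity of the model. We determine how many domains set-valued prediction needs when there is no hypothesis class at all and the law of the label given the features changes arbitrarily between domains. For every family of atomless feature distributions, the answer is the permitted set size times an explicit dimension of that family, divided by the fraction of domains allowed to fail. The upper and lower bounds agree up to universal constants in the bound and in the scale of the dimension. For bounded density ratios we also find the optimal trade-off among domains, set size and coverage, including the cost of meeting the coverage target exactly. Finally, we prove a guarantee for SET-COVER that holds for every architecture.

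## 1. Introduction

Examples are often plentiful while domains are scarce. A pathology dataset may contain hundreds of thousands of image patches from a few dozen patients. A model trained on it is still expected to work for nearly every new patient.

Tsibulsky, Nevo and Shalit (2025) approach this problem by predicting small sets of labels that reach a prescribed recall on most unseen domains. They show that uniform convergence over domains fails even for linear predictors in the plane. They obtain a positive result for linear predictors and Gaussian domains with proportional covariances, using a number of domains that grows with the dimension. Their method, SET-COVER, is nevertheless applied to deep networks with as few as twenty training domains.

This raises a basic question: must the number of domains depend on the model at all? We show that the size of the predicted sets can take the place of model capacity, and we identify exactly when it does. For intuition, suppose that all domains share a feature distribution. Coverage in a domain is then an $L^2$ inner product between the predictor and a vector of norm at most one. The squared norm of a deterministic predictor is its average set size. Keeping sets small therefore acts as regularization across domains.

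The contributions are as follows.

In **Section 2** we pose the problem of competing with all measurable set-valued predictors of a given size.

In **Section 3** we characterize the number of domains for every family of atomless feature distributions (Theorem 3.3). For bounded density ratios we determine the effect of allowing larger sets (Theorem 3.5) and give a guarantee for SET-COVER (Theorem 3.8).

In **Section 4** we describe the methods that attain these bounds.

Proofs are in Appendix A. Appendix B treats finite samples within domains.

## 2. Multi Domain Set Valued Learning Without A Hypothesis Class

### 2.1 Problem Setting

Let $\mathcal Z=\mathcal X\times\mathcal Y$, with $K=|\mathcal Y|$ finite. A domain $e$ has a distribution $P_e$ on $\mathcal Z$. The $m$ training domains are drawn independently from a distribution $D$. Until Appendix B the learner sees each training distribution exactly, as in Section 3 of Tsibulsky et al. We make the customary measurability assumptions on suprema and selections.

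A *predictor* is a measurable map $h:\mathcal Z\to[0,1]$, where $h(x,y)$ is the probability of including $y$ in the set predicted at $x$. Write $|h(x)|=\sum_y h(x,y)$. The *maximum size* of $h$ is $\sup_x|h(x)|$. Its *average size* under a probability measure $\mu$ is $\int|h(x)|\,d\mu$. If the maximum size is at most an integer $s$, the random set can be drawn so that it never has more than $s$ labels.

For a distribution $P$ on $\mathcal Z$, let $L(h,P)=\int(1-h)\,dP$. We consider two losses:
$$\mathcal L_{cov}(h,e)=L(h,P_e),\qquad \mathcal L_{recall}(h,e)=\max_y L\big(h,P_e[\,\cdot\mid Y=y]\big).$$
Each is a maximum over $J$ *test distributions* of the domain, with $J=1$ and $J=K$ respectively.

### 2.2 Learning Objective

The failure rate of $h$ at level $t$ is
$$R_t(h)=P_{e\sim D}[\mathcal L(h,e)>t].$$
Fix a family of domains, a loss, a notion of size, a budget $s>0$ and a target $\gamma$. Call $D$ *feasible* if some predictor $u$ of size at most $s$ has $R_\gamma(u)=0$. Nothing else is assumed about $u$.

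The learner is given a coverage slack $\alpha\ge0$ and a size inflation $\eta\ge0$. It must output a predictor $\hat h$ of size at most $(1+\eta)s$. We write $m^*$ for the least $m$ such that some learner, for every feasible $D$, achieves
$$R_{\gamma+\alpha}(\hat h)\le\epsilon\quad\text{with probability at least }1-\delta .$$
Throughout, $0\le\gamma\le1/4$ and $0<\epsilon,\delta\le1/8$. The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants.

### 2.3 Related Work

The positive result of Tsibulsky et al. (2025, Theorem 3.7) uses $O(K^2(d+\ln(K/\delta))/\epsilon^2)$ Gaussian domains in $\mathbb R^d$. The bounds of Eastwood et al. (2022) and Gouk et al. (2022) also depend on the hypothesis class.

The closest work is that of Dwork, Hu and Shao (2025). They bound the number of domains by a domain shattering dimension, up to a squared logarithm, and prove a lower bound for an enlarged family of domains. They control their dimension by the VC dimension or by a covering number of the domains. Both quantities are infinite in our setting. Dwork, Ghasemi and Hu (2026) reduce the total number of examples, while their domain count still scales with the shattering dimension.

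Duchi et al. (2024) give conformal methods with valid coverage on most new environments. Yang and Jin (2026) study efficient sets that are valid on several observed sources. Moran et al. (2023) show that longer lists can yield negative regret in online learning. To our knowledge, no earlier work determines $m^*$.

Several ingredients have precedents:

- The intuition in the introduction is that of margin bounds (Shawe-Taylor et al., 1998).
- At a single feature vector, our online problem is a weighted caching problem. Paschos et al. (2019) proved caching regret bounds independent of the number of items.
- The disjoint-set obstruction in Section 3.2 is classical in the geometry of $L^1$ (Dor, 1975). A similar condition appears in smoothed online learning (Blanchard et al., 2026).

Other tools are credited where they are used.

## 3. Generalization Bounds

### 3.1 The Spread Dimension: Definitions and Characterization

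Let $\mathcal M$ be any nonempty family of atomless probability measures on $\mathcal X$. We allow every domain whose feature distribution lies in $\mathcal M$.

**Definition 3.1 (Spread).** Let $P_1,\dots,P_n\in\mathcal M$, with repetitions allowed, have densities $p_i$ with respect to a measure $\mu$. They are *$(\gamma,\alpha)$-spread* if there are sets $A_i$ with $P_i(A_i)\le\gamma$ such that
$$\int\Big(\sum_{i=1}^n \mathbb 1_{A_i}\,p_i^2\Big)^{1/2}d\mu>\alpha n. \tag{1}$$
The integral does not depend on the choice of $\mu$.

**Definition 3.2 (Spread Dimension).** $\mathrm{Sdim}_{\gamma,\alpha}(\mathcal M)$ is the supremum of the lengths of $(\gamma,\alpha)$-spread sequences. It is at least $1$ when $\alpha<\gamma$.

This quantity involves neither labels nor predictors.

**Theorem 3.3.** *Consider $\mathcal L_{cov}$, maximum size and $\eta=0$. Let $s\ge2$ be an integer, $K\ge44s$ and $0<\alpha<\gamma/128$. For every $\mathcal M$,*
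$$c\,\frac{s\cdot\mathrm{Sdim}_{\gamma,128\alpha}(\mathcal M)+\ln(1/\delta)}{\epsilon}\;\le\; m^*\;\le\; C\,\frac{s\cdot\mathrm{Sdim}_{\gamma,\alpha/64}(\mathcal M)+\ln(1/\delta)}{\epsilon}.$$
*The upper bound holds for all $K$ and all $s\ge1$. It is attained by a learner that does not know $\mathcal M$.*

The dimension is easy to bound. For a probability measure $\mu$, Cauchy–Schwarz bounds the left side of (1) by $(\sum_i\int_{A_i}p_i^2\,d\mu)^{1/2}$. This gives the following.

| Feature distributions | Upper bound on $\mathrm{Sdim}_{\gamma,\alpha}$ |
|---|---|
| One shared distribution | $\gamma/\alpha^2$ |
| $dP/d\mu\le B$ | $B\gamma/\alpha^2$ |
| $\int(dP/d\mu)^2d\mu\le B$ | $B/\alpha^2$ |
| Mixtures of $N(v,\Sigma)$ with $\Sigma$ fixed and $v^\top\Sigma^{-1}v\le r^2$ | $e^{r^2}/\alpha^2$, in every dimension |

### 3.2 Failure To Generalize Without Overlap

Theorem 3.3 identifies the only obstruction to generalizing without a hypothesis class.

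**Corollary 3.4.** *In the setting of Theorem 3.3, $m^*$ is infinite for some $\alpha>0$ if and only if there is a $\beta>0$ with the following property. For every $n$ there are $P_1,\dots,P_n\in\mathcal M$ and pairwise disjoint sets $A_i$ with $P_i(A_i)\ge\beta$.*

Changes in $P_e[Y\mid X]$, however severe, therefore never force a restriction on the model by themselves.

### 3.3 Imposing Bounded Overlap

Let $\mu$ be a known probability measure on $\mathcal X$. Let $\nu$ be the product of $B\mu$ with counting measure on $\mathcal Y$. We say that the domains have *overlap $B$* in the following cases:

- for $\mathcal L_{cov}$, if every feature distribution is at most $B\mu$;
- for $\mathcal L_{recall}$, if every class-conditional feature distribution is at most $B\mu$.

In both cases every test distribution is at most $\nu$. Also, $\nu(h):=\int h\,d\nu$ is $B$ times the average size of $h$.

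For $\alpha>0$ define
$$\theta=\frac{\alpha}{\gamma+\alpha},\qquad \Lambda=\frac{\ln(1+\eta/\theta)}{\ln(1+\eta)},$$
with $\Lambda=1/\theta$ when $\eta=0$.

**Theorem 3.5.** *For domains with overlap $B$, either loss, either notion of size, and all $\alpha>0$, $\eta\ge0$,*
$$m^*\le \frac C\epsilon\Big(\frac{Bs\,\Lambda}{\alpha}+\ln\frac1\delta\Big).$$
*For $\mathcal L_{cov}$ this is tight up to a universal constant whenever $\mu$ is atomless, $B$ and $s$ are integers with $Bs\ge2$, $\alpha\le1/64$, and $K\ge45s(1+\eta)(1+\eta/\theta)$.*

Taking $B=2$, $s=1$ and $\eta\in\{0,1\}$ gives a precise form of the thesis that set-valued outputs help DG.

**Corollary 3.6.** *Consider $\mathcal L_{cov}$ with overlap $2$, atomless $\mu$, $\delta=1/8$, $0<\alpha\le1/64$ and $K\ge90(2+\gamma/\alpha)$. Suppose that some classifier has error at most $\gamma$ on all domains. To reach loss $\gamma+\alpha$ on a $1-\epsilon$ fraction of domains, the minimax number of training domains is*
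$$\asymp\frac{\gamma+\alpha}{\alpha^2\epsilon}\ \text{ with one predicted label},\qquad \asymp\frac{\ln(2+\gamma/\alpha)}{\alpha\epsilon}\ \text{ with two}.$$

Tsibulsky et al. ask for the target $\gamma$ itself, with no slack. This is achievable with an arbitrarily small inflation in size.

**Corollary 3.7.** *Let $\alpha=0$, $\gamma>0$, $0<\eta\le1$ and $K\ge4000s$. Consider $\mathcal L_{cov}$ with overlap $B$, atomless $\mu$, and integers $B,s$ with $Bs\ge2$. Then*
$$m^*\asymp\frac1\epsilon\Big(\frac{BK\ln(K/s)}{\gamma\,\eta^2}+\ln\frac1\delta\Big).$$
*The upper bound also holds for $\mathcal L_{recall}$.*

### 3.4 A Guarantee For SET-COVER

The next bound holds uniformly over predictors. Let $\widehat R_\gamma(h)$ be the fraction of training domains on which $h$ has loss greater than $\gamma$.

**Theorem 3.8.** *Assume overlap $B$, let $\alpha>0$, and put $T=16Bs(\gamma+\alpha)/\alpha^2$. For either loss and any $D$, with probability at least $1-\delta$, every predictor $h$ of average size at most $s$ satisfies*
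$$R_{\gamma+\alpha}(h)\le4\widehat R_\gamma(h)+\frac{5\,\big(T\ln(2mJ+1)+\ln(2/\delta)\big)}{m}.$$

SET-COVER constrains the training losses and minimizes set size. These control the two terms of the bound, whatever network is used.

## 4. Optimization Methods

Both methods have two stages, following Littlestone (1989). A domain *flags* a predictor if the predictor's loss on it exceeds $\gamma+\alpha$.

1. Pass through the first $\lfloor m/2\rfloor$ domains, updating the current predictor only when it is flagged.
2. Among the predictors held in the first stage, return the one flagged least often by the next $\lfloor m/2\rfloor$ domains.

It remains to specify the updates. Below, $t$ counts flags.

### 4.1 Pointwise Adaptive Updates

Let $\mathcal C_s=\{w\in[0,1]^{\mathcal Y}:\sum_yw_y\le s\}$, and define
$$\Psi(w)=\sum_y\big[w_y+(1-w_y)\ln(1-w_y)\big],\qquad \Phi_\lambda(G)=\max_{w\in\mathcal C_s}\ \langle G,w\rangle-\lambda\Psi(w).$$
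Note that $0\le\Psi\le s$ on $\mathcal C_s$. Given vectors $g_1,g_2,\ldots\in\mathbb R_{\ge0}^{\mathcal Y}$, start from $G_0=0$ and $\lambda_0=0$. Let $w_t$ be the maximizer of least norm in $\Phi_{\lambda_{t-1}}(G_{t-1})$, and set
$$G_t=G_{t-1}+g_t,\qquad \Delta_t=\Phi_{\lambda_{t-1}}(G_t)-\Phi_{\lambda_{t-1}}(G_{t-1})-\langle g_t,w_t\rangle,\qquad \lambda_t=\lambda_{t-1}+\frac{\Delta_t}{s}. \tag{2}$$
This way of tuning $\lambda_t$ comes from AdaHedge and AdaFTRL (de Rooij et al., 2014; Orabona and Pál, 2018).

The learner runs (2) separately at each $x$ and predicts $w_t$ there. The entries of $g_1,\dots,g_{t-1}$ are the densities at $(x,y)$ of the flagging domains so far, relative to the sum of their feature distributions. Multiplying all these vectors by a common positive factor does not change $w_t$.

### 4.2 Updates With A Larger Size Budget

Assume overlap $B$. Let $\mathcal C$ be the set of predictors of size at most $s$, which is convex and closed in $L^1(\nu)$. Put
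$$a=\theta/8,\qquad b=\max(\eta,a),\qquad e^\lambda=(1+a)(1+b),\qquad p_0=\frac a{e^\lambda-1},$$
$$p_w=p_0+(1-p_0)w,\qquad \varphi(w)=\frac{\ln(1+bw)}{\ln(1+b)}.$$
Start from $w_1=0$. Predict $\varphi(w_t)$ if $\eta\ge a$, and $w_t$ otherwise. Since $\varphi(w)\le(1+b)w$, the size is at most $(1+\eta)s$.

At a flag, let $g_t:\mathcal Z\to[0,1]$ be the $\nu$-density of a test distribution with the largest loss. Set
$$q_t=\frac{p_{w_t}e^{\lambda g_t}}{1-p_{w_t}+p_{w_t}e^{\lambda g_t}},\qquad w_{t+1}=\arg\min_{w\in\mathcal C}\int\mathrm{kl}(p_w\|q_t)\,d\nu, \tag{3}$$
where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Such projections and logarithmic prediction rules are familiar from online learning (Herbster and Warmuth, 2001; Cesa-Bianchi et al., 1997). Here the offset $p_0$ removes the dependence on $K$.

## 5. Limitations

The results are statistical, and we make no claims about running time or empirical performance. The two scales in Theorem 3.3 differ by a constant factor, and for irregular families the dimension can jump between them. The lower bounds concern $\mathcal L_{cov}$. For $\mathcal L_{recall}$, feasibility forces $Bs\ge(1-\gamma)K$, so the number of labels enters through $Bs$. Finally, image domains may overlap very little. The lower bounds show that structural assumptions are then needed to generalize from few domains.

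## References

- Ben-David, Pál, Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- Blanchard, Shetty, Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. Preprint.
- Cesa-Bianchi, Freund, Haussler, Helmbold, Schapire, Warmuth (1997). How to use expert advice. *JACM*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- de Rooij, van Erven, Grünwald, Koolen (2014). Follow the leader if you can, hedge if you must. *JMLR*.
- Dor (1975). On projections in $L_1$. *Ann. Math.*
- Duchi, Gupta, Jiang, Sur (2024). Predictive inference in multi-environment scenarios. arXiv:2403.16336.
- Dvoretzky, Wald, Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific J. Math.*
- Dwork, Ghasemi, Hu (2026). Rural readiness: domain generalization with adversarially chosen domains. arXiv:2610.40468.
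- Dwork, Hu, Shao (2025). How many domains suffice for domain generalization? arXiv:2506.16704.
- Eastwood et al. (2022). Probable domain generalization via quantile risk minimization. arXiv:2207.09944.
- Gouk, Bohdal, Li, Hospedales (2022). On the limitations of general purpose domain generalisation methods. arXiv:2202.00563.
- Herbster, Warmuth (2001). Tracking the best linear predictor. *JMLR*.
- Johnson, Schechtman (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.*
- Littlestone (1989). From on-line to batch learning. *COLT*.
- Moran, Sharon, Tsubari, Yosebashvili (2023). List online classification. arXiv:2303.15383.
- Orabona, Pál (2018). Scale-free online learning. *Theoret. Comput. Sci.*
- Paschos, Destounis, Vigneri, Iosifidis (2019). Learning to cache with no regrets. *INFOCOM*.
- Shalev-Shwartz, Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
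- Shawe-Taylor, Bartlett, Williamson, Anthony (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inf. Theory*.
- Tsibulsky, Nevo, Shalit (2025). Set valued predictions for robust domain generalization. *ICML*; arXiv:2507.03146.
- Yang, Jin (2026). Multi-distribution robust conformal prediction. arXiv:2601.02998.

## Appendix A. Proofs Of The Results

### A.1 From Flags To Domains

**Lemma A.1.** *Let $\rho(h)$ be the probability that a fresh domain flags a fixed predictor $h$, and assume $\rho(h)\ge R_{\gamma+\alpha}(h)/2$ for all $h$. Suppose that the first stage raises at most $M$ flags with probability at least $1-\delta/3$. If $m\ge C(M+\ln(1/\delta))/\epsilon$, then $R_{\gamma+\alpha}(\hat h)\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* Let $n=\lfloor m/2\rfloor$. Let $h_i$ be the predictor held before domain $i$, and let $F_i$ indicate a flag. Then $\mathbb E[e^{-F_i}\mid\text{past}]\le e^{-\rho(h_i)/2}$. By Markov's inequality, with probability at least $1-\delta/3$,
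$$\sum_{i\le n}\rho(h_i)\le2\sum_{i\le n}F_i+2\ln(3/\delta).$$
So with probability at least $1-2\delta/3$ there are at most $M+1$ candidates, and one of them has $\rho\le\epsilon/8$.

Apply Chernoff bounds in the second stage. Except with probability $(M+1)e^{-n\epsilon/24}\le\delta/3$, that candidate receives fewer than $n\epsilon/4$ flags and every candidate with $\rho>\epsilon/2$ receives more. Hence $\rho(\hat h)\le\epsilon/2$. ∎

### A.2 Proof of the Upper Bound in Theorem 3.3

**Lemma A.2.** *In (2), let $s\ge1$, $p_t=\sum_yg_t(y)$ and $\ell_t=\langle g_t,1-w_t\rangle$. For every $u\in\mathcal C_s$ and $\tau>0$,*
$$\sum_{t\le T}\langle g_t,u-w_t\rangle\le4s\tau+2\sum_{t\le T}\ell_t\min(1,p_t/\tau).$$

*Proof.* We have $0\le\Delta_t\le\ell_t$, and $\Phi_\lambda$ is nonincreasing in $\lambda$. Telescoping gives
$$\langle G_T,u\rangle-s\lambda_T\le\Phi_{\lambda_T}(G_T)\le\sum_t\big(\langle g_t,w_t\rangle+\Delta_t\big).$$
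The left side of the lemma is thus at most $2s\lambda_T$.

Suppose $\lambda=\lambda_{t-1}>0$. Since $\partial_y\Psi=-\ln(1-w_y)$ diverges at $1$, the vector $z=1-w_t$ is positive. By first-order optimality, replacing $w_t$ with $1-z'\in\mathcal C_s$ lowers the objective of $\Phi_\lambda(G_{t-1})$ by at least $\lambda\sum_y[z'_y\ln(z'_y/z_y)-z'_y+z_y]$. Maximizing separately over each $z'_y\ge0$ gives
$$\Delta_t\le\sum_yz_y\big[g_t(y)+\lambda(e^{-g_t(y)/\lambda}-1)\big]\le\sum_y\frac{z_yg_t(y)^2}{2\lambda}\le\frac{\ell_tp_t}{\lambda}.$$

Now split the sum $s\lambda_T=\sum_t\Delta_t$ into three parts.

- The rounds with $\lambda_t\le\tau$ contribute at most $s\tau$ in total.
- A round with $\lambda_{t-1}>\tau$ contributes at most $\ell_t\min(1,p_t/\tau)$.
- At most one round remains. Since $\ell_t\le p_t$, it contributes at most $\ell_t\le\tau+\ell_t\min(1,p_t/\tau)$.

Adding these proves the lemma. ∎

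Put $\beta=\alpha/64$ and $N=\mathrm{Sdim}_{\gamma,\beta}(\mathcal M)$, which we may assume finite. For any $n$ members of $\mathcal M$ and any sets with $P_i(A_i)\le\gamma$,
$$\int\Big(\sum_{i\le n}\mathbb 1_{A_i}p_i^2\Big)^{1/2}d\mu\le\beta(n+N+1). \tag{4}$$
For $n>N$ this follows from the definition. For $n\le N$, pad the sequence to length $N+1$ using empty sets.

Suppose there are $T$ flags. Let $P_t$ be the feature distribution of the $t$-th flagging domain and let $\mu=\sum_tP_t$. Compute $g_t,w_t,p_t,\ell_t$ at each $x$ from densities relative to $\mu$. By scale invariance, $w_t(x)$ agrees with the learner's prediction at almost every $x$ where some earlier $g_i(x)$ is nonzero. Elsewhere $w_t(x)=0$. Hence
$$L_t:=\int\ell_t\,d\mu>\gamma+\alpha.$$

**Step 1: the regret is large.** Let $k_t=\lceil L_t/\gamma\rceil\le2L_t/\gamma$ and $T'=\sum_tk_t\ge T$. Almost surely, the comparator $u$ has loss at most $\gamma$ on every training domain. Since $\alpha\le\gamma$,
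$$\int\sum_t\langle g_t,u-w_t\rangle\,d\mu\ \ge\ \sum_t(L_t-\gamma)\ \ge\ \frac{\alpha}{2\gamma}\sum_tL_t\ \ge\ \frac{\alpha T'}4. \tag{5}$$

**Step 2: choosing $\tau$.** Make $k_t$ copies of round $t$ and index all copies by $j\in[T']$. A copy of round $t$ has distribution $P_j=P_t$, density $p_j=p_t$, and weight $\xi_j=\ell_t/(k_tp_t)\in[0,1]$, with $0/0=0$. Thus $\int\xi_j\,dP_j\le\gamma$.

At a fixed $x$, take independent variables $I_j\sim\mathrm{Bernoulli}(1/s)$ and $b_j\sim\mathrm{Bernoulli}(\xi_j(x))$. Set
$$Z=\Big(\sum_jI_jb_jp_j^2\Big)^{1/2},\qquad\tau(x)=\mathbb EZ.$$
Let $Z_{-j}$ omit the $j$-th term. Then $Z\ge\sum_jI_jb_jp_j^2/(p_j+Z_{-j})$. If $\tau>0$, independence and Jensen's inequality give
$$\tau\ge\frac1s\sum_j\frac{\xi_jp_j^2}{p_j+\tau}\ge\frac1{2s}\sum_t\ell_t\min(1,p_t/\tau).$$
This is an estimate of the type studied by Johnson and Schechtman (1989). Lemma A.2 now bounds the integrand in (5) by $8s\tau(x)$. That bound also holds when $\tau(x)=0$, because then every $\ell_t(x)=0$.

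**Step 3: bounding $\int\tau\,d\mu$.** We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite atomless measures $\mu_l$ and finitely many measurable functions $\phi_b\ge0$ summing to one, there is a partition $(S_b)$ with $\mu_l(S_b)=\int\phi_b\,d\mu_l$ for all $l,b$.

Fix $(I_j)$. Let $\phi_b(x)$ be the probability of $b\in\{0,1\}^{T'}$ at $x$. Apply the theorem to all the measures $P_j$ and $(\sum_jI_jb_jp_j^2)^{1/2}d\mu$. The sets $A_j=\bigcup_{b:b_j=1}S_b$ satisfy $P_j(A_j)\le\gamma$, and
$$\int\mathbb E[Z\mid I]\,d\mu=\int\Big(\sum_{j:I_j=1}\mathbb 1_{A_j}p_j^2\Big)^{1/2}d\mu.$$
Applying (4) and averaging over $I$ gives $\int\tau\,d\mu\le\beta(T'/s+N+1)$.

Together with (5), this yields
$$\frac{\alpha T'}4\le\frac\alpha8\big(T'+s(N+1)\big).$$
Hence $T\le T'\le s(N+1)\le2sN$. Lemma A.1 completes the proof. ∎

### A.3 Proof of the Upper Bound in Theorem 3.5

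**Lemma A.3.** *Run (3) with arbitrary measurable $g_t:\mathcal Z\to[0,1]$, and let $\ell_t(h)=\int(1-h)g_t\,d\nu$. For every $u\in\mathcal C$,*
$$\sum_t\big[\ell_t(\varphi(w_t))-(1+a)\ell_t(u)\big]\le\nu(u)\,\frac{\ln(1+b(1+a)/a)}{\ln(1+b)}.$$

*Proof.* Let $E_t=\int\mathrm{kl}(p_u\|p_{w_t})\,d\nu$. By convexity, $E_1\le\nu(u)\ln(1/p_0)$, and $1/p_0=1+b(1+a)/a$.

Write $w=w_t$ and $p=p_w$. Note that $1+(e^\lambda-1)p=(1+a)(1+bw)$. The map $g\mapsto\ln(1-p+pe^{\lambda g})$ is convex and vanishes at $0$. So, wherever $\mathrm{kl}(p_u\|p)$ is finite,
$$\begin{aligned}\mathrm{kl}(p_u\|p)-\mathrm{kl}(p_u\|q_t)&=\lambda g_tp_u-\ln(1-p+pe^{\lambda g_t})\\&\ge g_t\big[\lambda p_u-\ln((1+a)(1+bw))\big]\\&=g_t\big[\ln(1+b)(1-\varphi(w))-\lambda(1-p_0)(1-u)\big].\end{aligned}$$
Since $x/(e^x-1)$ is decreasing and $\lambda\ge\ln(1+b)$,
$$\lambda(1-p_0)=b(1+a)\frac{\lambda}{e^\lambda-1}\le(1+a)\ln(1+b).$$

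For the projection step we use Csiszár (1975, Theorems 2.1 and 2.2). Let a convex, variation-closed set of probability measures contain a member with finite divergence from $Q_0$. Then it contains a minimizer $Q^*$ of $\mathrm{KL}(\cdot\|Q_0)$, and every member $Q$ satisfies $\mathrm{KL}(Q\|Q_0)\ge\mathrm{KL}(Q\|Q^*)+\mathrm{KL}(Q^*\|Q_0)$.

Apply this to the laws on $\mathcal Z\times\{0,1\}$ with marginal $\nu/\nu(\mathcal Z)$ and conditional law $\mathrm{Bernoulli}(p_w)$, for $w\in\mathcal C$. It shows that $w_{t+1}$ exists and that $E_{t+1}\le\int\mathrm{kl}(p_u\|q_t)\,d\nu$. Therefore
$$E_t-E_{t+1}\ge\ln(1+b)\big[\ell_t(\varphi(w_t))-(1+a)\ell_t(u)\big].$$
Sum over $t$ and use $E_t\ge0$. ∎

Let $h_t$ be the predictor at the $t$-th flag. We use only that
$$\ell_t(h_t)\ge\gamma+3\alpha/4,\qquad\ell_t(u)\le\gamma+\alpha/4. \tag{6}$$
Recall that $\nu(u)\le Bs$ and $a(\gamma+\alpha)=\alpha/8$.

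If $\eta\ge a$, every summand in Lemma A.3 is at least $3\alpha/8$. The right side is at most $Bs\ln(1+9\eta/\theta)/\ln(1+\eta)\le9Bs\Lambda$.

If $\eta<a$, then $b=a$. Concavity gives $1-\varphi(w)\ge\varphi'(1)(1-w)\ge(1-a)(1-w)$, so every summand is at least $\alpha/4$. The right side is at most $Bs\ln(17/8)/\ln(1+\theta/8)\le7Bs/\theta$. Moreover, $\Lambda\ge1/(\theta+\eta)\ge8/(9\theta)$.

In both cases there are at most $32Bs\Lambda/\alpha$ flags. Lemma A.1 completes the proof. ∎

### A.4 A Construction For The Lower Bounds

Both lower bounds come from one construction. Fix an integer $r\ge1$ and put
$$\lambda=1+\ln(1+\eta/\theta),\qquad k=\lceil44(1+\eta)(1+\eta/\theta)\rceil,\qquad\bar\kappa=\frac{(\gamma-\alpha)_+}{1-1/k}.$$
Then $k\ge16(1+\eta)e^\lambda$, $\bar\kappa\le2\gamma\le1/2$, and $2\eta\bar\kappa/k\le\alpha$.

There are finitely many *cells* $v$ and *types* $i$. An *option* $o$ is either the anchor $0$ or a pair $(j,y)$ consisting of a slot $j\in[r]$ and a symbol $y\in[k]$. Each type has:

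- cell weights $\omega_i(v)\ge0$ summing to one;
- distributions $Q_{i,v,o}$ on $\mathcal Z$;
- signal rates $\sigma_i(v)\in[0,1/4]$ with $\sum_v\omega_i(v)\sigma_i(v)=16\alpha$;
- noise rates $\kappa_i(v)\in[0,1/2]$ with $\sum_v\omega_i(v)\kappa_i(v)=\bar\kappa$.

The domains are the mixtures $\sum_v\omega_i(v)Q_{i,v,o(v)}$, obtained by choosing one option per cell. For a predictor $h$, write $w_i(v,o)=\int h\,dQ_{i,v,o}$ and $S_i(v)=\sum_ow_i(v,o)$. We require two properties.

**(H1)** For every table of symbols $U(v,j)\in[k]$, some predictor $u_U$ of size at most $s$ has, for all $i$ and $v$, the value $w_i(v,o)=1$ on the anchor and on the options $(j,U(v,j))$, and $w_i(v,o)=0$ on the others.

**(H2)** For every predictor of size at most $(1+\eta)s$, the average of $S_i$ under weights proportional to $\omega_i\sigma_i$ is at most $(1+\eta)(r+1)$. The same holds for the weights $\omega_i\kappa_i$ if $\bar\kappa>0$.

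Define the following, where terms with $\sigma_i(v)=0$ are zero:
$$\iota=\max_v\ \operatorname{avg}_i\ \sigma_i(v)\ln\Big(1+\frac{k\sigma_i(v)}{\sigma_i(v)+\kappa_i(v)}\Big).$$

**Lemma A.4.** *Suppose that the permitted domains contain such constructions with $\iota\le\iota_0$ and with $\max_{i,v}\omega_i(v)$ arbitrarily small. Then $m^*\ge c(\lambda r/\iota_0+\ln(1/\delta))/\epsilon$.*

*Proof.* **The distribution over domains.** Draw the table $U$ uniformly. With probability $1-4\epsilon$ a domain is *blank*: it has the first type and uses the anchor in every cell. Otherwise it is *informative*. It then has a uniformly random type $i$, and its cells choose their options independently:

- with probability $\sigma_i(v)$, the option $(j,U(v,j))$ for a uniform slot $j$;
- with probability $\kappa_i(v)$, a uniform pair $(j,y)$;
- otherwise, the anchor.

Let $\zeta=\exp(-2\alpha^2/\max\omega)$. On informative domains of each type, $u_U$ has mean loss $(\gamma-\alpha)_+$. If this mean is zero, the loss is zero almost surely. Otherwise Hoeffding's inequality shows that the loss exceeds $\gamma$ with probability at most $\zeta$.

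Replacing those exceptional domains with blank ones gives a feasible distribution $D_U$. The replacement changes the training data with probability at most $m\zeta$. We may therefore analyze training data drawn before the replacement.

**A predictor must find the hidden symbols.** For an output $h$, let
$$H_i(v)=\frac1r\sum_jw_i\big(v,(j,U(v,j))\big),\qquad \bar H_i=\frac1{16\alpha}\sum_v\omega_i(v)\sigma_i(v)H_i(v).$$
Suppress the indices and write $w_0=w_i(v,0)$. The mean coverage in a cell of a fresh informative domain is
$$(1-\sigma-\kappa)w_0+\sigma H+\kappa\,\frac{S-w_0}{rk}.$$
The coefficient of $w_0$ is nonnegative, so replacing $w_0$ with $1$ gives an upper bound. By (H2) and $r+1\le2r$, the mean loss on type $i$ is at least
$$16\alpha(1-\bar H_i)+\bar\kappa\Big(1-\frac{1+2\eta}k\Big)\ge16\alpha(1-\bar H_i)+\gamma-2\alpha.$$
This is at least $\gamma+2\alpha$ when $\bar H_i\le3/4$. If $\operatorname{avg}_i\bar H_i\le1/2$, at least a third of the types have $\bar H_i\le3/4$. In that case Hoeffding's inequality gives, under $D_U$ and for $\zeta<1/8$,
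$$R_{\gamma+\alpha}(h)\ge\tfrac43\epsilon(1-2\zeta)>\epsilon. \tag{7}$$

**Few domains do not reveal the symbols.** Condition on which training domains are informative, and suppose there are at most $n_0=\lambda r/(8\iota_0)$ of them. Give the learner their types and options.

Fix $v$ and $j$. In a domain of type $i$, cell $v$ uses slot $j$ with probability $(\sigma+\kappa)/r$. Its symbol then has law $Q=\pi\delta_{U(v,j)}+(1-\pi)\mathrm{Unif}[k]$, where $\pi=\sigma/(\sigma+\kappa)$. By Jensen's inequality,
$$\mathrm{KL}(Q\|\mathrm{Unif})=\pi\ln\big(kQ(U(v,j))\big)+(1-\pi)\,\mathbb E_{y\sim\mathrm{Unif}}\ln\big(kQ(y)\big)\le\pi\ln(1+k\pi).$$
The other entries of $U$ are independent of $U(v,j)$, so conditioning on them can only increase the mutual information between $U(v,j)$ and the data. Compare with the experiment in which this slot always shows a uniform symbol. The mutual information is then at most $n_0\iota_0/r=\lambda/8$.

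The Donsker–Varadhan inequality, together with $e^{\lambda t}\le1+e^\lambda t$ on $[0,1]$, gives
$$\lambda\,\mathbb E\,w_i\big(v,(j,U(v,j))\big)\le\frac\lambda8+\frac{e^\lambda}k\,\mathbb E\sum_yw_i(v,(j,y)).$$
Averaging over slots and cells and using (H2), we obtain
$$\mathbb E\bar H_i\le\frac18+\frac{2(1+\eta)e^\lambda}{k\lambda}\le\frac14.$$
By Markov's inequality, (7) holds with conditional probability at least $1/2$.

**Conclusion.** For some $U$, the learner fails with probability at least
$$\tfrac12P[\mathrm{Bin}(m,4\epsilon)\le n_0]-m\zeta.$$
If $m\le n_0/(8\epsilon)$, this is at least $1/4-m\zeta$. If $m\le\ln(1/(4\delta))/(8\epsilon)$, it is at least $\frac12(1-4\epsilon)^m-m\zeta\ge2\delta-m\zeta$. Both exceed $\delta$ once the cell weights are small enough. ∎

### A.5 Proof of the Lower Bound in Theorem 3.3

Here $\eta=0$, $\lambda=1$ and $k=44$. Take $r=s-1$ and identify the options with distinct labels.

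Let $P_1,\dots,P_n$ be $(\gamma,\beta)$-spread with $\beta=128\alpha$. With $0/0=0$, define
$$\pi_i=\frac{\mathbb 1_{A_i}p_i}{(\sum_l\mathbb 1_{A_l}p_l^2)^{1/2}},\qquad a_i=\int\pi_i\,dP_i.$$
Then $\sum_i\pi_i^2\le1$ and $\sum_ia_i>\beta n$. Round each $\pi_i$ down to a nonnegative simple function, finely enough to keep the strict inequality.

Create $\lfloor2a_i/\beta\rfloor$ types from index $i$. There are at least $n$ types in total. Each type created from $i$ has feature distribution $P_i$ and signal rate
$$\sigma=\frac{\beta}{8a_i}\,\pi_i\le\frac14,\qquad\text{so that}\quad\int\sigma\,dP_i=16\alpha.$$
Its noise rate is $1/2$ on $A_i$. Outside $A_i$ it is the constant in $[0,1/2]$ that makes the mean equal to $\bar\kappa$. Such a constant exists because $\gamma/2\le\bar\kappa\le1/2$.

At every $x$, the squared signal rates sum over types to at most $\sum_i\pi_i^2/16\le1/16$. Wherever the signal rate is positive, the noise rate is $1/2$. Using $\ln(1+t)\le t$, we get $\iota\le k/(8n)$.

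Since the $P_i$ are atomless, we can partition $\mathcal X$ into finitely many cells of arbitrarily small mass on which all rates are constant. For a type created from $i$, let $\omega(v)=P_i(v)$ and $Q_{v,o}=P_i(\cdot\mid v)\otimes\delta_o$. On a cell of mass zero, use any distribution on that cell.

Every resulting domain has its feature distribution in $\mathcal M$. For (H1), predict the anchor and the $r$ hidden labels in each cell. Property (H2) holds because $S(v)\le s$ in every cell. Lemma A.4 gives $m^*\ge c(sn+\ln(1/\delta))/\epsilon$. Take the supremum over $n$. ∎

### A.6 Proof of the Lower Bound in Theorem 3.5

Use a single type, with $r=Bs-1$, $\sigma\equiv16\alpha$ and $\kappa\equiv\bar\kappa$. Partition $\mathcal X$ into many cells of equal $\mu$-mass, and let $\omega(v)=\mu(v)$. Split each cell into $B$ pieces of equal mass. Since $K\ge sk$, we can choose $s$ disjoint groups of $k$ labels.

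Each cell has $Bs$ pairs consisting of a piece and a group. One pair, with a fixed label from its group, is the anchor. The other pairs are the slots. For an option $o$, let $Q_{v,o}$ be $\mu$ conditioned on its piece, together with its label. Every domain then has feature density at most $B$.

The predictor in (H1) uses exactly $s$ labels at every point. The average of $S(v)$ is at most $B$ times the average size, which gives (H2).

Since $16\alpha+\bar\kappa\ge\gamma+\alpha$, Bernoulli's inequality yields
$$\iota\le16\alpha\ln(1+16\theta k)\le16\alpha\ln\big(1+720(1+\eta)(\theta+\eta)\big)\le C\alpha\ln(1+\theta+\eta).$$
It remains to check that $\lambda/\ln(1+\theta+\eta)\ge\Lambda/2$.

- If $\eta\ge\theta$, use $\ln(1+\theta+\eta)\le2\ln(1+\eta)$.
- If $\eta<\theta$, use $\lambda\ge1$, $\ln(1+\theta+\eta)\le2\theta$ and $\Lambda\le1/\theta$.

Lemma A.4 completes the proof. ∎

### A.7 Proofs of Corollaries 3.4 and 3.7

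**Corollary 3.4.** Suppose the disjoint sets exist. Shrink each to mass $\min(\beta,\gamma)$. Then (1) holds for every $n$ and every $\alpha<\min(\beta,\gamma)$, so the dimension is infinite at those scales.

Conversely, suppose (1) holds, and write $q_i=\mathbb 1_{A_i}p_i$. By Cauchy–Schwarz,
$$\alpha^2n^2<\int\max_iq_i\,d\mu\cdot\int\sum_iq_i\,d\mu\le n\int\max_iq_i\,d\mu.$$
Partition $\mathcal X$ according to the maximizing index. This gives disjoint sets whose respective $P_i$-masses sum to more than $\alpha^2n$. At least $\alpha^2n/2$ of them have mass at least $\alpha^2/2$. An infinite dimension at any scale therefore yields the stated property. Theorem 3.3 finishes both directions. ∎

**Corollary 3.7.** For the upper bound, set $\theta=\eta s/(2K)$. Apply Theorem 3.5 with slack $\alpha'=\theta\gamma/(1-\theta)$ and inflation $\eta/2$, and output $\theta+(1-\theta)\hat h$. Its size is at most $\theta K+(1+\eta/2)s=(1+\eta)s$. Wherever $\hat h$ has loss at most $\gamma+\alpha'$, the output has loss at most $(1-\theta)(\gamma+\alpha')=\gamma$. Finally,
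$$\frac{Bs\Lambda}{\alpha'}\le\frac{2BK}{\eta\gamma}\cdot\frac{\ln(1+K/s)}{\ln(1+\eta/2)}.$$

For the lower bound, set $\theta=200\eta s/K\le1/20$ and define $\alpha'$ in the same way. Then $\alpha'\le1/64$, and
$$45s(1+\eta)(1+\eta/\theta)\le90s+0.45K\le K.$$
A learner that succeeds without slack also succeeds with slack $\alpha'$. So the lower bound of Theorem 3.5 applies, with $Bs\Lambda/\alpha'\asymp BK\ln(K/s)/(\gamma\eta^2)$. ∎

### A.8 Proof of Theorem 3.8

We build a finite cover from a mistake bound, in the manner of Ben-David et al. (2009).

**The cover.** Fix distributions $P_1,\dots,P_n\le\nu$, with densities $g_i$, and a predictor $h$ with $\nu(h)\le Bs$. Start from the function $z\equiv1$. At step $i$, guess the bit $1$ if $\int z\,dP_i>\gamma+\alpha/2$, and guess $0$ otherwise. Define $b_i=0$ if $L(h,P_i)\le\gamma$, and $b_i=1$ if $L(h,P_i)>\gamma+\alpha$. In the remaining case let $b_i$ equal the guess.

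Let $a=\theta/4$. After a wrong guess, multiply $z$ by $e^{-ag_i}$ if $b_i=0$, and by $e^{ag_i}$ if $b_i=1$. With $v=1-h$, consider the potential
$$\int\big[v\ln(v/z)-v+z\big]\,d\nu.$$
It is nonnegative and starts at a value of at most $\nu(h)$. Use $e^t\le1+t+t^2$ for $|t|\le1$, and $g_i^2\le g_i$. The two kinds of update then lower the potential by at least
$$(a-a^2)(\gamma+\alpha/2)-a\gamma\qquad\text{and}\qquad a(\gamma+\alpha)-(a+a^2)(\gamma+\alpha/2),$$
respectively. Both are at least $a\alpha/4$, so there are at most $T$ wrong guesses. Their positions determine the string $(b_i)$. Hence at most $(n+1)^T$ strings arise as $h$ varies.

Apply this to the $2mJ$ test distributions of $2m$ domains, and give each domain the maximum of its bits. That bit is $0$ if $\mathcal L(h,e)\le\gamma$, and it is $1$ if $\mathcal L(h,e)>\gamma+\alpha$.

**Symmetrization.** Let $\epsilon_0$ be the last term in the theorem, so that $m\epsilon_0\ge8$. Suppose some $h$ violates the theorem, and draw $m$ further domains. By a Chernoff bound, with probability at least $1/2$ at least $mR_{\gamma+\alpha}(h)/2$ of them have loss above $\gamma+\alpha$.

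In that event, some string in the cover has $N_1$ ones on the training domains and $N_2>2N_1+m\epsilon_0/2$ ones on the new domains. Equivalently,
$$N_2-N_1>(N_1+N_2+m\epsilon_0)/3.$$
Fix the $2m$ domains and their cover, and swap each training domain with its new counterpart independently at random. For a fixed string, $N_1+N_2$ is unchanged, and $N_2-N_1$ is a sum of at most $N_1+N_2$ independent signs. By Hoeffding's inequality, the displayed event has probability at most $e^{-2m\epsilon_0/9}$. A violation therefore has probability at most $2(2mJ+1)^Te^{-2m\epsilon_0/9}\le\delta$. ∎

## Appendix B. Sample Size Analysis

With finite samples, model capacity affects the number of examples needed within each domain. The bound on the number of domains is unchanged.

**Theorem B.1.** *In the upper bound of Theorem 3.5, suppose that $u$ belongs to a known class $\mathcal H$ of deterministic predictors. Let $d$ be the VC dimension of $\mathcal H$ as a family of subsets of $\mathcal Z$. The same number of domains suffices if the learner sees only*
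$$n\ge C\,\frac{d+\ln(mJ/\delta)}{\alpha^2}$$
*independent examples from each test distribution of each training domain.*

*Proof.* Flag a predictor when its empirical loss on some test distribution exceeds $\gamma+7\alpha/8$. By Hoeffding's inequality, a domain on which a fixed predictor has loss above $\gamma+\alpha$ raises a flag with probability at least $1/2$.

At a flag, let $\widehat P$ be the offending empirical distribution and $h_t$ the current predictor. In (3), use any $g_t:\mathcal Z\to[0,1]$ satisfying
$$\Big|\int(1-h)g_t\,d\nu-L(h,\widehat P)\Big|\le\frac\alpha8\qquad\text{for all }h\in\mathcal H\cup\{h_t\}.$$
Skip the update if there is none.

The current predictor is independent of the current sample. Apply Hoeffding's inequality to it and the VC uniform convergence bound (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8) to $\mathcal H$. With probability at least $1-\delta/3$, all these empirical losses in the first stage are within $\alpha/8$ of their true values.

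On this event the true density is always an admissible choice of $g_t$, and every admissible choice satisfies (6). By Appendix A.3 there are at most $32Bs\Lambda/\alpha$ flags. Lemma A.1 completes the proof. ∎
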